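# Sure screening via distance correlation with responses missing at random: a short proof of a corrected theorem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xia and Tang (2023) state a deviation bound and a sure screening property for distance correlation screening with a kernel-imputed response distribution. We show that neither holds over the whole stated range of parameters, and we give a short proof of a corrected theorem. The propensity score and the distance variances are assumed to be bounded away from zero. Suppose that the imputation smooths over a fixed number $s$ of covariates, including those that govern missingness, with a bandwidth of order $n^{-\theta/(s+2)}$, $0<\theta\le1$. Under smoothness and support conditions, the deviation bound at accuracy $n^{-v}$ holds, with a smaller tail than was claimed, for $v<\min\{1/2,(1+\gamma)\theta/(s+2)\}$. Here $\gamma\in[0,1]$ is a Hölder exponent of the conditional distribution of the response. The limit $(1+\gamma)\theta/(s+2)$ cannot be raised. Under the usual minimum signal condition, sure screening holds for every bandwidth once the threshold is lowered by a constant factor.

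*Key words and phrases:* Bounded differences, Distance correlation, Kernel imputation, Missing at random, Smoothing bias, Sure screening property.

## 1. Introduction

When predictors far outnumber observations, an analysis usually begins by discarding those whose marginal association with the response is weak. Fan and Lv (2008) called such a step *sure* if it keeps every active predictor with probability tending to one. Li, Zhong and Zhu (2012) measured association by the distance correlation of Székely, Rizzo and Bakirov (2007). They proved an exponential bound by truncation and noted that a better bound holds for bounded variables. Zhong et al. (2016) gained robustness by replacing the response $Y$ with $F(Y)$, where $F$ is its distribution function.

For responses missing at random, Xia and Tang (2023) estimate $F$ by the kernel imputation of Cheng and Chu (1996), after choosing the smoothing covariates with the filter of Cui, Li and Zhong (2015). Their Theorem 1 asserts that the resulting utilities are uniformly accurate to order $n^{-v}$, and that screening is sure. Its hypotheses, however, allow the smoothing bias to exceed $n^{-v}$.

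**We do not prove that theorem as printed, because as an asymptotic statement it is false.** We prove three results in its place, all with the propensity score and the distance variances bounded below. First, its conclusions hold with a smaller tail under the regularity conditions of Section 3, when the bandwidth makes the bias $o(n^{-v})$ (Theorem 1). Second, its sure screening conclusion holds over the whole parameter range if the threshold is lowered by a constant factor (Theorem 2). Third, neither the bandwidth restriction nor the lower threshold can be dropped (Theorem 3). All three results concern the statistic as Xia and Tang define it; see Remark 1.

The proof of Theorem 1 uses no truncation, no decomposition of U-statistics, no uniform bound on the kernel estimator and no lower bound on the covariate density. We integrate the imputation error before bounding it. The integral is a linear term plus a remainder dominated by a Lipschitz function of averages, and the bounded differences inequality controls both.

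The covering argument comes from Devroye and Wagner (1980), and its combination with concentration from Devroye and Krzyżak (1989) and Devroye (1991). Mojirsheibani, Pouliot and Shakhbandaryan (2022) extend bounds of that kind to missing responses. Those results concern integrated absolute errors, whereas we use the cancellation in the signed error. Portier, Truquet and Yamane (2023) study a related signed error for nearest neighbours.

We quote Xia and Tang from their accepted manuscript, SS-2020-0421. Their proof is in a supplement that was not available to us, so we make no line-by-line comparison and use none of their results.

Section 2 defines the procedure, Section 3 states the positive results, Section 4 gives the counterexamples, and Section 5 concludes. All proofs are in the Appendix.

## 2. Feature screening approach

### 2.1. Distance covariance

For a bounded pair $(U,V)$ with independent copies $(U_j,V_j)$, the squared distance covariance is

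$$\mathcal V(U,V)=E(H),\qquad H=|U_1-U_2|\,\big(|V_1-V_2|+|V_3-V_4|-2|V_1-V_3|\big).\tag{2.1}$$

The sample version $\hat{\mathcal V}$ is the same functional of the empirical law, that is, the average of $H$ over all $n^4$ quadruples. We also use the known identity (Bergsma, 2006)

$$\mathcal V(U,V)=4\iint \operatorname{cov}^2\{I(U\le a),I(V\le b)\}\,da\,db.\tag{2.2}$$

For indicator variables, it follows by substituting $|u-u'|=u+u'-2uu'$ in (2.1). The general case then follows from $|u-u'|=\int|I(u\le a)-I(u'\le a)|\,da$.

Thus $\mathcal V\ge0$, and $\mathcal V\le1/4$ for variables in $[0,1]$. Moreover, $\mathcal V(U,U)>0$ unless $U$ is constant, and $\mathcal V(U,U)=2/45$ if $U$ is uniform on $[0,1]$.

### 2.2. Screening with an imputed distribution function

Let $(X_i,Y_i,\delta_i)$, $i=1,\dots,n$, be independent copies of $(X,Y,\delta)$, where $X\in\mathbb R^p$ and $\delta=1$ means that $Y$ is observed. The law may depend on $n$. Let $\mathcal M$ index the predictors on which the conditional law of $Y$ depends. The propensity score $\pi=\Pr(\delta=1\mid X,Y)$ is assumed to be a function of the predictors indexed by a set $\mathcal M_\delta$.

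The first step selects a data-dependent set $\widehat{\mathcal M}_\delta$ of $s$ covariates, which form a vector $Z$. How they are selected will not matter. Write $\mathcal E=\{\mathcal M_\delta\subseteq\widehat{\mathcal M}_\delta\}$. With $K_h(u)=h^{-s}K(u/h)$ and the convention $0/0=0$, put

$$\hat F_n(y)=\frac1n\sum_{i=1}^n\left\{\delta_iI(Y_i\le y)+(1-\delta_i)\frac{\sum_j\delta_jK_h(Z_j-Z_i)I(Y_j\le y)}{\sum_j\delta_jK_h(Z_j-Z_i)}\right\}.\tag{2.3}$$

Fixed coordinatewise multiples of the bandwidth are absorbed into $K$.

Let $F_k$ and $\hat F_k$ be the true and empirical distribution functions of the $k$th predictor $X_k$. Its utility is

$$\omega_k=\frac{\mathcal V\{F_k(X_k),F(Y)\}}{[\mathcal V\{F_k(X_k),F_k(X_k)\}\,\mathcal V\{F(Y),F(Y)\}]^{1/2}}.\tag{2.4}$$

The estimate $\hat\omega_k$ replaces $\mathcal V,F_k,F$ with $\hat{\mathcal V},\hat F_k,\hat F_n$. The second step retains

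$$\widehat{\mathcal M}(c)=\{k:\hat\omega_k\ge cn^{-v}\}.$$

**Remark 1.** This is the statistic defined by equations (2.2) and (2.7) of Xia and Tang. It evaluates $\hat F_n$ at every $Y_i$, including those with $\delta_i=0$, so it cannot be computed from the observed data alone. We make no claim about variants that avoid these evaluations.

## 3. Theoretical properties

We first recall the original statement, in which $s=|\mathcal M_\delta|$. Its conditions are as follows.

- (C1) $\Pr(\delta=0)$ and $\Pr(\delta=1)$ lie between positive constants $c_1$ and $c_2$.
- (C2) The mean-variance index, which measures the dependence between $X_k$ and $\delta$, is at least of order $n^{-\tau_\delta}$ for $k\in\mathcal M_\delta$, where $0\le\tau_\delta<1/2$.
- (C3), (C4) The density of $Z$ is bounded and $\pi$ is bounded below. Both have two bounded derivatives on the compact support of $Z$.
- (C5) $K$ is a product of symmetric, bounded, compactly supported densities that are bounded below near zero.
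- (C6) $h=O(n^{-\theta/(s+2)})$ for some $0<\theta\le1$.
- (C7) $\min_{k\in\mathcal M}\omega_k\ge2cn^{-v}$ for some $c>0$ and $0<v<1/3$.

Assuming $\mathcal E$, the theorem claims that for $v/2<\alpha<1/2-v$ and $0\le v-\alpha<\theta$,

$$\Pr\Big(\max_k|\hat\omega_k-\omega_k|\ge cn^{-v}\Big)=O(p\mathbb J_n),\tag{3.1}$$

$$\Pr\{\mathcal M\not\subseteq\widehat{\mathcal M}(c)\}=O(|\mathcal M|\mathbb J_n),\tag{3.2}$$

where, for some positive $m_1,m_2,m_3$,

$$\mathbb J_n=\exp\{-m_1n^{1-2(v+\alpha)}\}+n^{2-\alpha}\exp\{-m_2n^{1-2(v-\alpha)}\}+n\exp(-m_3n^\alpha).$$

Two further clauses cannot be meant literally. The theorem requires $c_2\le c_3n^{-\alpha}$, which holds for only finitely many $n$ because $c_2\ge1/2$; we omit it. Also, (C5) requires one kernel moment to be both zero and nonzero; we read it as describing a kernel of order two, as its product form dictates.

Our conditions are the following. Their constants do not depend on $n$ or $k$. Conditions (A3) and (A4) apply, with common constants, to each subvector $Z$ that can be selected on $\mathcal E$.

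**(A1)** $\pi\ge D_0>0$.

**(A2)** $\mathcal V\{F_k(X_k),F_k(X_k)\}\ge d_0$ and $\mathcal V\{F(Y),F(Y)\}\ge d_0$, where $d_0>0$.

**(A3)** The dimension $s$ is fixed, and the support $\mathbb Z$ of $Z$ has bounded diameter. The kernel $K$ is an even, bounded, compactly supported density that is bounded below near zero. The bandwidth satisfies $h\asymp n^{-\theta/(s+2)}$ with $0<\theta\le1$.

**(A4)** $Z$ has a density $f$, and $f$ and $\pi$ are bounded and Lipschitz on $\mathbb Z$. The part of $\mathbb Z$ within distance $\epsilon$ of its boundary has volume $O(\epsilon)$. For some $\gamma\in[0,1]$,
$$\sup_y|F(y\mid z)-F(y\mid z')|\le C\|z-z'\|^\gamma,\qquad z,z'\in\mathbb Z.$$

**(A5)** $\min_{k\in\mathcal M}\omega_k\ge2cn^{-v}$, where $c>0$ and $0<v<1/2$.

Condition (A2) is not listed by Xia and Tang. It is automatic for continuous predictors and a response that is continuous or has a fixed nondegenerate law. Some such condition is needed: if $Y=X_1$ is Bernoulli with mean $n^{-2}$, then $\omega_1=1$, yet the sample is constant with probability tending to one.

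Condition (A3) fixes the dimension and reads (C6) as an exact order. The last inequality in (A4) always holds with $\gamma=0$. For that value, (A4) follows from (C3) and (C4) whenever the support is convex. Conditions (C1) and (C2) will not be needed.

**Theorem 1.** *Suppose that (A1)–(A4) hold and*

$$0<v<\min\left\{\frac12,\ \frac{(1+\gamma)\theta}{s+2}\right\}.\tag{3.3}$$

*For every $c>0$, there are constants $C,m_1>0$ such that*

$$\Pr\Big(\max_k|\hat\omega_k-\omega_k|\ge cn^{-v},\ \mathcal E\Big)\le Cp\exp(-m_1n^{1-2v}).\tag{3.4}$$

*If (A5) also holds, and either $s=|\mathcal M_\delta|$ or $\log p=o(n^{1-2v})$, the constants can be chosen so that*

$$\Pr\{\mathcal M\not\subseteq\widehat{\mathcal M}(c),\ \mathcal E\}\le C|\mathcal M|\exp(-m_1n^{1-2v}).\tag{3.5}$$

Since $\exp(-m_1n^{1-2v})\le\mathbb J_n$ for every $\alpha>0$, these bounds imply (3.1) and (3.2) on $\mathcal E$ in the range (3.3). They also allow the first step to select superfluous covariates using the same data. The next result does not need (3.3).

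**Theorem 2.** *Suppose that (A1), (A2) and (A5) hold, and let $0<c'\le4D_0d_0c$. There are constants $C,m_1>0$ such that, for every nonnegative kernel, every bandwidth and every choice of $\widehat{\mathcal M}_\delta$ of any size,*

$$\Pr\{\mathcal M\not\subseteq\widehat{\mathcal M}(c')\}\le C|\mathcal M|\exp(-m_1n^{1-2v}).$$

Condition (C7) remains true when $c$ is decreased. Hence, under (A2), the claim (3.2) is correct over the whole original parameter range for all sufficiently small $c$.

## 4. An example

Let $p=s$, let $X=Z$ be uniform on $[0,1]^s$, and let $K$ be the uniform density on $[-1,1]^s$. Put $\pi(z)=\prod_j\pi_0(z_j)$, where $\pi_0:[0,1]\to[1/10,1/2]$ is smooth, nonconstant and equal to $1/10$ on $[0,1/2]$. For a function $\rho$ with values in $[0,1/2]$, let $Y\in\{0,1,2\}$ satisfy

$$\Pr(Y=0\mid Z)=\tfrac12,\qquad\Pr(Y=2\mid Z)=\rho(Z).$$

The law of $(X,\delta)$ is fixed, and no $X_k$ is independent of $\delta$. Thus (C1)–(C5) hold. All covariates are used for smoothing, so $\mathcal E$ is certain.

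**Theorem 3.** *In each case below, $\rho$ and $h$ can be chosen so that, for large $n$, (A1)–(A5) hold, as do (C1)–(C7) if $v<1/3$.*

*(i) Let $s\ge1$, $\theta,\gamma\in(0,1]$, $c>0$ and $(1+\gamma)\theta/(s+2)\le v<1/2$. With $\rho$ independent of $n$,*
$$\Pr(|\hat\omega_1-\omega_1|\ge cn^{-v})\to1.$$

*(ii) Let $s=3$, $\theta=1/9$, $\gamma=0$ and $v=1/5$. With $\rho$ depending on $n$, and for a constant $c$ satisfying (A5),*
$$\Pr\{\mathcal M\subseteq\widehat{\mathcal M}(c)\}\to0.$$

The choice $v=\alpha=1/5$ is admissible in the original theorem for every $\theta$, and it gives $p\mathbb J_n\to0$ here. Hence part (i), with $s=\gamma=1$ and $\theta=1/4$, contradicts (3.1), and part (ii) contradicts (3.2). Taking $\gamma$ small in part (i) shows that the limit $\theta/(s+2)$ for $\gamma=0$ cannot be raised either.

## 5. Conclusions

Uniform accuracy of the utilities requires control of the smoothing bias. Under (A1)–(A4) and for $v<1/2$, condition (3.3) gives the exact range, apart from the endpoint $\gamma=0$, $v=\theta/(s+2)$, which we leave undecided. Sure screening requires less, because imputation can only increase the numerator of $\hat\omega_k$. We have not treated uniform accuracy for signed kernels or growing $s$.

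## Appendix: Proofs

Throughout, $t\ge1/n$, and $C$ denotes a constant that does not depend on $n$, $k$, $t$ or $h\in(0,1]$. It suffices to consider large $n$. We use two standard inequalities.

*Bounded differences* (McDiarmid, 1989). Suppose that a function $\Phi$ of at most $n$ independent variables changes by at most $b/n$ when any one of them is replaced. Then
$$\Pr(|\Phi-E\Phi|>bt)\le2e^{-2nt^2}.\tag{A.1}$$

*Dvoretzky–Kiefer–Wolfowitz* (Massart, 1990). The empirical distribution function $\hat G$ of $n$ independent draws from $G$ satisfies
$$\Pr(\|\hat G-G\|_\infty>t)\le2e^{-2nt^2}.\tag{A.2}$$

### A.1. Three lemmas

**Lemma 1.** *Let $(U_i,V_i)$ be independent copies of $(U,V)\in[0,1]^2$. Outside an event of probability at most $2e^{-2nt^2}$,*
$$|\hat{\mathcal V}(\hat U,\hat V)-\mathcal V(U,V)|\le12\epsilon+40t$$
*for all numbers $\hat U_i,\hat V_i\in[0,1]$ lying within $\epsilon$ of $U_i,V_i$.*

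*Proof.* In (2.1), $|H|\le2$, and moving each argument by at most $\epsilon$ within $[0,1]$ changes $H$ by at most $12\epsilon$. A fraction at most $6/n$ of the quadruples repeat an index, so $|E\hat{\mathcal V}(U,V)-\mathcal V(U,V)|\le24/n$. Each observation occurs in a fraction at most $4/n$ of them, so (A.1) applies with $b=16$. ∎

For the next two lemmas, fix a nonrandom subvector $Z$ containing the coordinates in $\mathcal M_\delta$. Define

$$\nu(dz)=\Pr(\delta=0,Z\in dz),\qquad\bar g(z)=E\{\delta K_h(Z-z)\},\qquad W_i(z)=\frac{\delta_iK_h(Z_i-z)}{\bar g(z)}.$$

By (A1) and (A3), $\bar g>0$ on $\mathbb Z$, and $EW_i=1$ there. For a Borel set $B$, put

$$\xi_i=I(Y_i\in B),\qquad\hat m=\frac{\sum_iW_i\xi_i}{\sum_iW_i},\qquad\bar m=E(W_1\xi_1).$$

Identifying distribution functions with measures, we have

$$\hat F_n(B)=\frac1n\sum_i\delta_i\xi_i+\frac1n\sum_i(1-\delta_i)\hat m(Z_i).\tag{A.3}$$

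We compare this with the probability measure $\bar F(B)=E(\delta_1\xi_1)+\int\bar m\,d\nu$.

**Lemma 2.** *Under (A1) and (A3), outside an event of probability at most $20ne^{-2nt^2}$,*
$$\|\hat F_n-\bar F\|_\infty\le C\{t+(nh^s)^{-1}\}.$$

*Proof.* Choose $a,D_1>0$ with $K\ge D_1$ on $[-a,a]^s$, and partition $\mathbb R^s$ into cubes of side $ah$. On each cube $Q$ we have $\bar g\ge D_0D_1h^{-s}\Pr(Z\in Q)$, so $\int_Q\bar g^{-1}d\nu\le Ch^s$. The support of $W_i$ meets $O(1)$ cubes, and $\mathbb Z$ meets $O(h^{-s})$ cubes. Hence

$$\int W_i\,d\nu\le C,\qquad\int\bar g^{-1}\,d\nu\le C.\tag{A.4}$$

Fix $B$, and consider the averages

$$L=\frac1n\sum_iW_i(\xi_i-\bar m),\qquad T=\frac1n\sum_i(1-W_i),$$

which have mean zero at each $z$. Put $\Delta=|L|+|T|$. The identity

$$\hat m-\bar m=L+(\hat m-\bar m)T$$

holds even when all the $W_i$ vanish. Since $|\hat m-\bar m|\le1$, it gives $|\hat m-\bar m|\le\min(1,\Delta)$, and then

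$$|\hat m-\bar m-L|\le R:=\min(\Delta,\Delta^2).$$

Now $ER\le E\Delta^2\le4EW_1^2/n\le C/(nh^s\bar g)$. By (A.4), $E\int R\,d\nu\le C/(nh^s)$.

Replacing observation $i$ changes each of $L$ and $T$ by at most $(W_i+W_i')/n$, where $W_i'$ is the new weight. The function $x\mapsto\min(x,x^2)$ is 2-Lipschitz on $[0,\infty)$. By (A.4), the integrals $\int L\,d\nu$ and $\int R\,d\nu$ therefore change by at most $C/n$. Two applications of (A.1) give

$$\left|\int(\hat m-\bar m)\,d\nu\right|\le C\{t+(nh^s)^{-1}\}.$$

Three more applications handle (A.3). Its first term is within $t$ of $E(\delta_1\xi_1)$. The missing fraction $\hat P_0$ is within $t$ of $P_0=\Pr(\delta=0)$, which we may assume positive. Finally, condition on all the $\delta_i$ and on the complete cases. Then $\hat m$ is fixed, and the remaining $Z_i$ are independent with law $\nu/P_0$. So the second term of (A.3) is within $t$ of $(\hat P_0/P_0)\int\hat m\,d\nu$. This last quantity differs from $\int\hat m\,d\nu$ by at most $|\hat P_0-P_0|$.

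Thus $|\hat F_n(B)-\bar F(B)|\le C\{t+(nh^s)^{-1}\}$ outside an event of probability at most $10e^{-2nt^2}$. Apply this to $(-\infty,y_j)$ and $(-\infty,y_j]$, where $y_j$ is the $j/n$ quantile of $\bar F$ and $1\le j<n$. Monotonicity extends the bound to every $y$ at an extra cost of $1/n$. ∎

**Lemma 3.** *Under (A1), (A3) and (A4), $\|\bar F-F\|_\infty\le Ch^{1+\gamma}$.*

*Proof.* Take $B=(-\infty,y]$ and $m(z)=F(y\mid z)$. The functions $g=\pi f$ and $r=(1-\pi)/\pi$ are bounded and Lipschitz on $\mathbb Z$. Since $\delta$ and $Y$ are independent given $Z$, we have $\bar F(y)-F(y)=\int_{\mathbb Z}rg(\bar m-m)\,dz$ and

$$\bar g(z)\{\bar m(z)-m(z)\}=\int_{\mathbb Z}K_h(u-z)g(u)\{m(u)-m(z)\}\,du.$$

In particular, $|\bar m-m|\le Ch^\gamma$. Write $g=(g-\bar g)+\bar g$ and symmetrize in $(u,z)$ to obtain

$$\begin{aligned}\bar F(y)-F(y)={}&\int_{\mathbb Z}r(g-\bar g)(\bar m-m)\,dz\\&+\frac12\iint_{\mathbb Z^2}K_h(u-z)\{r(z)g(u)-r(u)g(z)\}\{m(u)-m(z)\}\,du\,dz.\end{aligned}$$

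The difference $g-\bar g$ is bounded, and it is $O(h)$ outside a boundary layer of volume $O(h)$. So the first integral is $O(h^{1+\gamma})$. In the second, the two factors in braces are $O(h)$ and $O(h^\gamma)$ wherever the kernel is nonzero. ∎

### A.2. Proof of Theorem 1

Since $\theta\le1$, we have $(nh^s)^{-1}=O(h^2)$. By (3.3), $h^{1+\gamma}+(nh^s)^{-1}=o(n^{-v})$. Take $t=\tau n^{-v}$, where $\tau>0$ is a constant chosen below.

Let $N\le p^s$ be the number of possible values of $\widehat{\mathcal M}_\delta$ on $\mathcal E$. Apply Lemmas 2 and 3 to each of them. For large $n$, this gives $\|\hat F_n-F\|_\infty\le Ct$ on $\mathcal E$, outside an event of probability at most $20nNe^{-2nt^2}$.

For each $k$, now discard a further event of probability at most $8e^{-2nt^2}$. By (A.2) and Lemma 1, the three values of $\hat{\mathcal V}$ in $\hat\omega_k$ are then within $Ct$ of their targets. The map $(x,y,z)\mapsto x/\sqrt{yz}$ is Lipschitz on $[0,1]\times[d_0/2,1]^2$, so $|\hat\omega_k-\omega_k|\le Ct$.

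Choose $\tau<c/C$, and absorb the factor $n$ into the exponential. For every $A\subseteq\{1,\dots,p\}$ and large $n$,

$$\Pr\Big(\max_{k\in A}|\hat\omega_k-\omega_k|\ge cn^{-v},\ \mathcal E\Big)\le C(N+|A|)\exp(-\tau^2n^{1-2v}).$$

For (3.4), take $A=\{1,\dots,p\}$, so that $N+|A|\le2p^s$. A probability is at most its own $s$th root, and this gives (3.4) with $m_1=\tau^2/s$.

For (3.5), take $A=\mathcal M$, which we may assume nonempty. By (A5), an active predictor can be lost only if $|\hat\omega_k-\omega_k|\ge cn^{-v}$. Either $N=1$ or $\log N=o(n^{1-2v})$, so (3.5) holds with any $m_1<\tau^2$. ∎

### A.3. Proof of Theorem 2

If $G_1$ and $G_2$ are bounded and nondecreasing, their increments have the same sign. Hence (2.1) gives

$$\mathcal V\{U,(G_1+G_2)(Y)\}=\mathcal V\{U,G_1(Y)\}+\mathcal V\{U,G_2(Y)\}\ge\mathcal V\{U,G_1(Y)\}.\tag{A.5}$$

The same holds for $\hat{\mathcal V}$.

Let $\hat G(y)=n^{-1}\sum_i\delta_iI(Y_i\le y)$ and $G=E\hat G$. Both $\hat F_n-\hat G$ and $G-D_0F$ are nondecreasing. Inequality (A.2) applies to $\hat G$, as one sees by placing the missing responses at $+\infty$. By (A.5) and Lemma 1, outside an event of probability at most $6e^{-2nt^2}$,

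$$\begin{aligned}\hat{\mathcal V}\{\hat F_k(X_k),\hat F_n(Y)\}&\ge\hat{\mathcal V}\{\hat F_k(X_k),\hat G(Y)\}\\&\ge\mathcal V\{F_k(X_k),G(Y)\}-52t\\&\ge D_0\mathcal V\{F_k(X_k),F(Y)\}-52t\ \ge\ D_0d_0\omega_k-52t.\end{aligned}$$

Take $52t=D_0d_0cn^{-v}$. For $k\in\mathcal M$, the numerator of $\hat\omega_k$ is then at least $D_0d_0cn^{-v}$. In particular, neither transformed sample is constant, so the denominator lies in $(0,1/4]$. Thus $\hat\omega_k\ge4D_0d_0cn^{-v}$. A union bound over $\mathcal M$ finishes the proof. ∎

### A.4. Proof of Theorem 3

Let $\bar\rho$ be the function $\bar m$ for $B=\{2\}$. Put $\eta=\Pr(Y=2)$ and $\beta=\int(\bar\rho-\rho)\,d\nu$. Both $F$ and $\bar F$ give mass $1/2$ to the point 0. Their masses at 2 are $\eta$ and $\eta+\beta$.

Let $\bar\omega_k$ be (2.4) with $\bar F(Y)$ in place of $F(Y)$. Up to a constant, each of these two variables is a nonnegative combination of $I(Y\ge1)$ and $I(Y=2)$. The first indicator is independent of $X$. Therefore (A.5) and (2.2) give

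$$\omega_k=A_k\psi(\eta),\qquad\bar\omega_k=A_k\psi(\eta+\beta),\tag{A.6}$$

where $A_k=(45/2)^{1/2}\,\mathcal V\{X_k,I(Y=2)\}$ and

$$\psi(w)=\{x^2/4+2\eta^2x+4\eta^2(1-\eta)^2\}^{-1/2},\qquad x=\frac1{2w}-1.$$

In both constructions below, the masses of $F$ and $\bar F$ at 1 stay bounded away from zero, and hence so do the distance variances. Repeat the argument of Section A.2 with $\bar F$ in place of $F$, without Lemma 3, and with $t=(\log n/n)^{1/2}$. With probability tending to one,

$$\max_k|\hat\omega_k-\bar\omega_k|\le C\{(\log n/n)^{1/2}+(nh^s)^{-1}\}.\tag{A.7}$$

It remains to compute $\beta$. For $0\le z\le1-h$, the window $[z-h,z+h]\cap[0,1]$ has length $\ell(z)=h+\min(z,h)$.

*(i)* Let $\rho$ be a nondecreasing function of $z_1$ alone that is smooth on $(0,1]$, equal to $z_1^\gamma$ near zero, and constant on $[1/4,1]$. Then $\mathcal M=\{1\}$, and $A_1>0$ by (2.2). So $\omega_1$ is a positive constant, and (A5) holds for large $n$.

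For $h<1/8$, the product form of $\pi$ makes $\bar\rho$ the unweighted average of $\rho$ over the window at $z_1$. It equals $\rho$ when $z_1\ge1/2$. On $[0,1/2]$, the first marginal of $\nu$ has a constant density $q>0$. Symmetrizing gives

$$\beta=q\iint_{0<z<1/2,\ z<u<z+h}\{\rho(u)-\rho(z)\}\left\{\frac1{\ell(z)}-\frac1{\ell(u)}\right\}du\,dz.$$

For small $h$, the integrand is positive when $z<h$ and zero otherwise. Rescaling by $h$ shows that $\beta$ is a positive constant times $h^{1+\gamma}$. Since $\psi'(\eta)>0$, (A.6) gives $\bar\omega_1-\omega_1\sim bh^{1+\gamma}$ for some $b>0$.

Take $h=\Lambda n^{-\theta/(s+2)}$. Then

$$h^{1+\gamma}\ge\Lambda^{1+\gamma}n^{-v},\qquad(nh^s)^{-1}\le\Lambda^{-(s+2)}h^2.$$

For a large enough constant $\Lambda$, (A.7) yields $\hat\omega_1-\omega_1\ge bh^{1+\gamma}/2\ge cn^{-v}$ with probability tending to one.

*(ii)* Take $h=n^{-1/45}$ and $\rho(z)=\frac12I(z\in[0,h/4]^3)$. Then $\mathcal M=\{1,2,3\}$ and $\eta=h^3/128$. By (2.2),

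$$\mathcal V\{X_k,I(Y=2)\}=4\eta^2\int_0^1\{\min(4a/h,1)-a\}^2\,da\sim\frac{4\eta^2}3.$$

Also, $\psi(w)\sim4w$ as $w,\eta\to0$. Hence $\omega_k\sim\kappa n^{-1/5}$ for some $\kappa>0$, and (A5) holds for large $n$ with $c=0.45\kappa$.

Near the origin $\pi=10^{-3}$, and

$$\int_0^{h/4}\int_0^{u+h}\frac{dz}{\ell(z)}\,du=\frac h4\Big(\log2+\frac1{16}\Big).$$

Therefore, for small $h$,

$$\frac{\eta+\beta}{\eta}=10^{-3}+(1-10^{-3})\Big(\log2+\frac1{16}\Big)^3<0.44.$$

By (A.6), $\bar\omega_k<0.44\kappa n^{-1/5}$ for large $n$. The error in (A.7) is $o(n^{-1/5})$. So, with probability tending to one, $\hat\omega_k<cn^{-1/5}$ for every $k\in\mathcal M$. ∎
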